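# Sample-Efficient Self-Play in Convex Classes of Games: Two Players Reduce to Reinforcement Learning, Three Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious Self-Play rests on the premise that a large game can be learned whenever best responses in it can. This paper examines that premise in terms of sample complexity, for finite perfect-recall games from a known convex class, e.g. known rules with unknown payoffs. Suppose that each player can learn an $\epsilon$-best response to any fixed, unknown, independent opponents from $N$ episodes, and that an episode shows it at most $b$ bits. Our first result is that with two players, $O(N^2b/\epsilon^3)$ episodes of coordinated self-play find a $6\epsilon$-coarse correlated equilibrium, and thus an approximate Nash equilibrium if the game is zero-sum. Our second result is that with three players no polynomial bound exists. We construct a convex class of constant-sum games where $N$ and $b$ are polynomial in a parameter $H$ and in $1/\epsilon$, yet every algorithm needs $\Omega(2^H)$ episodes to find a $1/12$-coarse correlated equilibrium. The two-player result also fails without convexity, and for Nash equilibria of general-sum games. Our upper bounds concern episodes, not running time.

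## 1. Introduction

Fictitious play (Brown, 1951) turns the search for an equilibrium into a sequence of single-agent problems. Heinrich, Lanctot & Silver (2015) carried this idea to large extensive-form games. Once its opponents are fixed a player faces a Markov decision process (MDP), and their Fictitious Self-Play (FSP) hands this MDP to a reinforcement learning algorithm. The hope is that self-play inherits the algorithm's ability to generalise and to ignore unlikely states. Its cost would then depend on the difficulty of learning rather than on the size of the game.

The general guarantees known to us do not establish this. They grow with the number of information states, or with the logarithm of the number of strategies or candidate games. All of these can be exponentially larger than the cost of learning a best response. We therefore ask whether sample-efficient reinforcement learning by itself implies sample-efficient self-play.

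The answer turns on a remark of Heinrich et al. With two players, the MDP of an average opponent is a random choice among the MDPs of the opponents being averaged. They use this to justify transferring knowledge between iterations. With three players the identity fails, because an average of independent pairs of opponents is correlated.

Our first result derives a reduction from this identity. Take any convex class of two-player games and any algorithms that learn $\epsilon$-best responses in it from $N$ episodes. Then $O(N^2b/\epsilon^3)$ episodes of centrally coordinated self-play yield a $6\epsilon$-coarse correlated equilibrium (CCE). The size of the game enters only through $b$, the number of bits a player observes in one episode. Nothing is assumed about how the learning algorithms work.

Our second result is that no such reduction exists for three players. The obstruction is information-theoretic. It applies to centralised algorithms with unlimited computation, in constant-sum games, at constant accuracy, and to CCE rather than only to Nash equilibria.

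The table summarises the results. Each lower bound is for a class in which $N$ and $b$ are polynomial in $H$ and $1/\epsilon$.

| Players | Class | Target | Episodes |
|---|---|---|---|
| 2 | any convex class | $6\epsilon$-CCE, and $12\epsilon$-Nash if zero-sum | $O(N^2b/\epsilon^3)$ |
| 3 | a convex constant-sum class | $1/12$-CCE | $\Omega(2^H)$ |
| 2 | a convex general-sum class | $H^{-10}$-Nash | $2^{\Omega(H)}$ |
| 2 | a non-convex zero-sum class | $1/4$-CCE | $\Omega(2^H)$ |

### 1.1. Related work

Tabular self-play in zero-sum imperfect-information games is well understood, with sample complexity linear in the number of information states (Kozuno et al., 2021; Fiegel et al., 2023). For general classes the closest work is that of Foster, Foster, Golowich & Rakhlin (2023). They give conditions under which a multi-agent complexity measure is bounded by single-agent ones. Their sample bounds contain the logarithm of the number of models or deviations. We show that for two players this factor can be replaced by $Nb$, and that for three it cannot.

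The tools behind our upper bound are known. The update rule is exploration by optimisation (Lattimore & Szepesvári, 2020), in the Hellinger form of Foster et al. (2022). Fixed-point arguments that combine single-agent solutions appear in Foster et al. (2023). Simulating a learner in a reference environment is the lower-bound technique of Foster et al. (2021). Chen et al. (2024) use a learner's output distribution as a fractional cover, and such covers as priors. The single-agent adversarial results of these papers do not apply directly, because the MDPs obtained by varying both game and opponent need not form a convex set.

Hazan & Koren (2016) and Zhang & Sandholm (2024) prove lower bounds for solving games with best-response oracles. Okoroafor et al. (2026) and Voitovych et al. (2026) obtain oracle-efficient algorithms under distributional assumptions. These works concern computation, whereas we count episodes. Babichenko (2016) proves an exponential query bound for well-supported approximate Nash equilibria with many players, and we use his fixed-point bound in Section 5.

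Our three-player game adapts the bisection protocol of refereed computation (Feige & Kilian, 1997; Canetti et al., 2011) to a hidden verifiable line (Bitansky et al., 2015). The new ingredient is a three-way rule under which no single player can steer the search that decides the payoff.

## 2. Background

This section fixes the model and states the three published theorems on which our proofs rely.

### 2.1. Extensive-Form

We consider finite $n$-player extensive-form games with perfect recall. Let $\mathcal P^i$ be the set of pure strategies of player $i$, with realization-equivalent strategies identified. By Kuhn's theorem (Kuhn, 1953) we may represent behavioural strategies by mixed strategies $p^i\in\Delta(\mathcal P^i)$.

One episode gives player $i$ an observation $o\in\mathcal O^i$, where $|\mathcal O^i|\le 2^b$ and $b\ge1$. The observation comprises everything that the player is shown, including its payoff $r^i(o)\in[0,1]$. A game $G$ thus maps each pure strategy profile to a distribution over tuples of observations. A *class* $\mathcal G$ is a set of games with common $\mathcal P^i$, $\mathcal O^i$ and $r^i$. Algorithms know the class and can play episodes of an unknown member.

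**Definition 1.** A class is *convex* if for all $G,G'\in\mathcal G$ and $\alpha\in[0,1]$ it contains $\alpha G+(1-\alpha)G'$, the game in which a hidden coin selects $G$ or $G'$ in each episode.

Examples are fixed rules with payoff distributions from a convex set, and a card game whose deal distribution ranges over a convex set.

### 2.2. Equilibria

Write $R^i$ for player $i$'s expected payoff.

**Definition 2.** A distribution $\sigma$ over pure strategy profiles is an *$\epsilon$-CCE* if $R^i(\beta,\sigma^{-i})\le R^i(\sigma)+\epsilon$ for all $i$ and all $\beta\in\mathcal P^i$. It is an *$\epsilon$-Nash equilibrium* if it is also a product distribution.

We call a two-player game zero-sum if its payoffs have constant sum. In such a game the marginals of an $\epsilon$-CCE form a $2\epsilon$-Nash equilibrium.

### 2.3. Reinforcement Learning

An *environment* for player $i$ is a kernel $M(o\mid\pi)$ from $\mathcal P^i$ to $\mathcal O^i$. Let $V_M(p)$ be the expected payoff of $p$ in $M$, and $V_M^*=\max_pV_M(p)$. A game $G$ and independent opponents $p^{-i}$ define an environment $M^i(G,p^{-i})$. This is the MDP that FSP solves.

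**Definition 3.** Let $N\ge1$ and $\epsilon\in(0,1]$. An *$(N,\epsilon)$-learner* for player $i$ in $\mathcal G$ is a randomised algorithm that plays $N$ episodes in an unknown environment and outputs a strategy. Writing $q_M$ for the distribution of its output in $M$, we require

$$V_M(q_M)\ge V^*_M-\epsilon\qquad\text{for all }M=M^i(G,p^{-i})\text{ with }G\in\mathcal G .$$

By drawing its random bits in advance, a learner may be assumed to play and output pure strategies. We extend it arbitrarily to observation sequences that cannot occur, so that it runs in every environment. Let $e_M$ be the distribution of the strategy it plays in a uniformly chosen one of its $N$ episodes in $M$.

For distributions $P$ and $P'$, we write $\mathrm{TV}(P,P')$ for total variation distance and $h^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$.

### 2.4. Minimax and Fixed Points

**Theorem 4** (Sion, 1958). *Let $X$ and $Y$ be non-empty convex subsets of Euclidean spaces, with $Y$ compact. If $\Psi$ is continuous, convex on $X$ and concave on $Y$, then $\inf_X\sup_Y\Psi=\sup_Y\inf_X\Psi$.*

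**Theorem 5** (Browder, 1968). *Let $X$ be a non-empty compact convex subset of a Euclidean space. Suppose that $S(x)\subseteq X$ is non-empty and convex for every $x\in X$, and that $\{x:x'\in S(x)\}$ is open in $X$ for every $x'$. Then $x\in S(x)$ for some $x$.*

**Theorem 6** (Babichenko, 2016). *There are constants $\Lambda,\epsilon_0>0$ with the following property. Suppose that a randomised algorithm, for every $F:[0,1]^H\to[0,1]^H$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, finds with probability at least $1/2$ a point $v$ with $\|F(v)-v\|_\infty\le\epsilon_0$. Then it needs $2^{\Omega(H)}$ evaluations of $F$.*

## 3. Two-Player Self-Play

In this section we turn learners into a self-play procedure. Each player keeps a distribution over candidate best responses, and updates it so that strategies that outperform its current play gain weight.

A uniform initial distribution would be too diffuse. The first lemma obtains a better one by running the learner on noise.

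**Lemma 7.** *Let $U$ be the environment whose observations are uniform on $\mathcal O^i$. Then $q_M\le2^{Nb}q_U$ pointwise for every environment $M$. Moreover, if $n=2$, then for any opponent strategies $p_1^{-i},\dots,p_T^{-i}$,*

$$\frac1T\sum_{t=1}^TM^i(G,p^{-i}_t)=M^i\Big(G,\frac1T\sum_{t=1}^Tp^{-i}_t\Big).\tag{1}$$

With two players, $q_U$ therefore gives enough weight to an $\epsilon$-best response to the opponent's eventual average strategy, whatever that turns out to be. This is the only point at which the number of players matters.

The second lemma shows that a learner's output changes only if its exploration can detect the change of environment. It is a form of the subadditivity of Hellinger distance (compare Foster et al., 2021).

**Lemma 8.** *For all environments $M$ and $M'$,*

$$\mathrm{TV}(q_M,q_{M'})^2\le 8N\sum_\pi e_{M'}(\pi)\,h^2\big(M(\cdot\mid\pi),M'(\cdot\mid\pi)\big).$$

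The third lemma provides one iteration of self-play.

**Lemma 9.** *Let $\mathcal G$ be convex, let each of its $n$ players have an $(N,\epsilon)$-learner, and put $\lambda=4N/\epsilon^2$. For any distributions $q^i\in\Delta(\mathcal P^i)$ there are a strategy profile $p$ and strictly positive distributions $Q^i(\cdot\mid\pi,o)\in\Delta(\mathcal P^i)$ with the following property. For all $i$, $G\in\mathcal G$ and $\beta\in\mathcal P^i$, with $M=M^i(G,p^{-i})$,*

$$V_M(\beta)-V_M(p^i)+\lambda\left(\mathbb E_{\pi\sim p^i,\;o\sim M(\cdot\mid\pi)}\sqrt{\frac{q^i(\beta)}{Q^i(\beta\mid\pi,o)}}-1\right)\le4\epsilon .\tag{2}$$

Algorithm 1 repeats this step. Solving (2) requires knowledge of the class but no episodes. The players solve it jointly, which is why we call the procedure coordinated.

**Algorithm 1** Coordinated self-play

```
function CoordinatedSelfPlay(class, learners, T)
    for each player i do
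        q_1^i ← q_U if n = 2, and the uniform distribution otherwise
    end for
    for t = 1, ..., T do
        (p_t, Q_t) ← a solution of (2) for q_t
        Draw π^i ~ p_t^i independently and play one episode
        q_{t+1}^i ← Q_t^i( · | π^i, o^i) for each player i
    end for
    return σ = (1/T) Σ_t p_t^1 × ... × p_t^n
end function
```

**Theorem 10.** *Let $\mathcal G$ be a convex class in which each player has an $(N,\epsilon)$-learner, and let $\eta\in(0,1)$. Put $K=Nb$ if $n=2$, and $K=\max_i\ln|\mathcal P^i|$ otherwise. If*

$$T\ge\frac{6N\big(K+\ln(n/\eta)\big)}{\epsilon^3},$$

*then in every $G\in\mathcal G$, Algorithm 1 returns a $6\epsilon$-CCE with probability at least $1-\eta$. In a two-player zero-sum game, the average strategies then form a $12\epsilon$-Nash equilibrium.*

For three or more players, $K$ is the description length of a pure strategy, which can be exponential in the length of an episode. The next section shows that this dependence cannot be avoided.

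## 4. Three-Player Self-Play

We construct a class in which best responses are learnable for every choice of payoffs, while equilibria are not. Section 4.1 gives a criterion for learnability, Section 4.2 defines the game and Section 4.3 states the separation.

### 4.1. Reinforcement Learning

An *outcome class* consists of known rules that map each terminal history to an outcome $\omega$, and a fixed set of payoff vectors in $\{0,1\}^n$. A member of the class assigns to each outcome an arbitrary distribution over these vectors. After an episode, every player is shown the terminal history and the payoffs. Outcome classes are convex.

Fix a player and its opponents, and let $P_x(\omega)$ be the probability of outcome $\omega$ under its pure strategy $x$.

**Lemma 11.** *Suppose that there are known functions $k_{x,\omega}$ with values in $[0,1]$ and, for every profile of the opponents, a random record $\xi$ with $P_x(\omega)=\mathbb E\,k_{x,\omega}(\xi)$, such that:*

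1. *each episode shows the player a fresh copy of $\xi$ with probability at least $1/3$, independently of the copy's value;*
2. *for each value of $\xi$, at most $d$ outcomes $\omega$ have $k_{x,\omega}(\xi)>0$ for some $x$;*
3. *$\sum_\omega\sqrt{P_x(\omega)}\le d$ for every $x$;*
4. *there are at most $e^D$ distinct functions $k_{x,\omega}$.*

*Then for every $\epsilon$ the player has an $(N,\epsilon)$-learner with $N$ polynomial in $d$, $D$ and $1/\epsilon$.*

### 4.2. The Bisection Game

Let $L=2^H-1$. A *position* is an integer in $\{0,\dots,L\}$ and a *label* is a string of $H$ bits.

Chance secretly picks one of the three pairs of players, uniformly, to *steer*. The game starts with the interval $[a,c]=[0,2^H]$ and lasts $H$ rounds. In each round every player privately writes, bit by bit, a label for the midpoint $m=(a+c)/2$. If the steering players' labels agree, then $a\leftarrow m$. Otherwise $c\leftarrow m$. Only the new interval is announced.

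The outcome is of one of three kinds.

- **Dispute.** In some round exactly two labels agree. The outcome records, for the first such round, the position $m$, the label shared by the two, and the identity of the odd player.
- **Consensus.** All three labels agree in every round. The outcome records nothing else.
- **Frontier.** Otherwise, the final interval is $[a,a+1]$ with $a<L$. The three labels at $a+1$ were all different. The labels at $a$ were all equal, where the common label at $a=0$ is $0^H$ by convention. The outcome records $a$, the common label at $a$, the first coordinate $j$ in which the labels at $a+1$ are not all equal, and each player's bit in that coordinate.

One player wins and receives 1, and the others receive 0. The *bisection class* $\mathcal B_H$ allows every assignment of winning probabilities to outcomes.

Each midpoint determines all earlier intervals, so a pure strategy is a table that assigns a label to each position $1,\dots,L$. The key property is that one player cannot turn "all equal" into "all different", or the reverse. It can only cause a dispute.

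**Lemma 12.** *The outcome is a function of the three tables and does not depend on which pair steers. If any two tables are fixed, at most $8H$ outcomes occur as the third varies.*

### 4.3. Separation

**Theorem 13.** *The class $\mathcal B_H$ is a convex class of three-player constant-sum games with $b=O(H^2)$.*

*(a) For every $\epsilon$, each player has an $(N,\epsilon)$-learner with $N$ polynomial in $H$ and $1/\epsilon$.*

*(b) For every algorithm that controls all three players for $T$ episodes, there is a game in $\mathcal B_H$ in which it outputs a $1/12$-CCE with probability at most $2(T+1)2^{-H}$.*

Since $\ln|\mathcal P^i|\le H2^H$, Theorem 10 matches this bound up to a factor polynomial in $H$.

The hard games hide a true label at every position. Knowing one true label gives access only to the next, and an equilibrium requires the last. These games are symmetric and have a pure Nash equilibrium, in which everyone writes the true labels.

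## 5. Limits of the Two-Player Result

The two-player case of Theorem 10 cannot be strengthened in either of two natural ways. First, in general-sum games, CCE cannot be replaced by Nash equilibrium.

**Theorem 14.** *There are convex classes of two-player games, with $b=O(H\log H)$ and $(N,\epsilon)$-learners with $N$ polynomial in $H$ and $1/\epsilon$, in which finding an $H^{-10}$-Nash equilibrium with probability $1/2$ takes $2^{\Omega(H)}$ episodes.*

The proof uses an imitation game, as in Babichenko (2016). Secondly, convexity cannot be dropped. The example for this is a hidden version of the bigger-number game of Zhang & Sandholm (2024).

**Proposition 15.** *There are non-convex classes of two-player zero-sum games, with $b=O(H)$ and $(\lceil1/\epsilon\rceil,\epsilon)$-learners, in which finding a $1/4$-CCE with probability $1/2$ takes $\Omega(2^H)$ episodes.*

## 6. Conclusion

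For convex classes of games, the premise of FSP holds with two players: a sample-efficient way of learning best responses yields a sample-efficient way of learning a CCE, and a Nash equilibrium in the zero-sum case. With three players the premise fails by an exponential margin, whatever self-play algorithm is used.

Algorithm 1 is not FSP itself, and we have not bounded its running time or that of the learners in Lemma 11. We also leave open whether the dependence on $N$ can be made linear, and whether the two players can do without coordination.

## Appendix: Proofs

### A.1. Proof of Lemma 7

Fix the learner's random bits. Its output is then a function of its $N$ observations. Each sequence of observations has probability at most 1 in $M$ and at least $2^{-Nb}$ in $U$. Summing over sequences and averaging over the random bits gives the first claim. Identity (1) holds because $M^i(G,\cdot)$ is linear in the mixed strategy of a single opponent. ∎

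### A.2. Proof of Lemma 8

Run the learner in $M'$. Let $(\pi_j,o_j)$ be its $j$-th episode, and define

$$\rho_j=\sqrt{\frac{M(o_j\mid\pi_j)}{M'(o_j\mid\pi_j)}},\qquad S_j=\rho_1\cdots\rho_j,\qquad g_j=h^2\big(M(\cdot\mid\pi_j),M'(\cdot\mid\pi_j)\big),$$

with $S_0=1$. Given the past and $\pi_j$, we have $\mathbb E\rho_j=1-g_j$ and $\mathbb E\rho_j^2\le1$. Hence $\mathbb E(1-\rho_j)^2\le2g_j$.

Let $\varphi(s)=(1-s)_+^2$. If $0\le s\le1$, then

$$\varphi(s\rho_j)\le(1-s\rho_j)^2=\varphi(s)+2s(1-s)(1-\rho_j)+s^2(1-\rho_j)^2,$$

whose conditional expectation is at most $\varphi(s)+2sg_j$. If $s>1$, then $\varphi(s\rho_j)\le(1-\rho_j)^2$. In both cases $\varphi$ increases by at most $2g_j$ in expectation, so $\mathbb E\varphi(S_N)\le2\sum_j\mathbb Eg_j$.

The total variation distance between the learner's complete runs in $M$ and $M'$ is

$$\mathbb E(1-S_N^2)_+\le2\,\mathbb E(1-S_N)_+\le2\sqrt{\mathbb E\varphi(S_N)}.$$

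This bounds the distance between the outputs. Squaring and using the definition of $e_{M'}$ gives the claim. ∎

### A.3. Proof of Lemma 9

*Step 1: fixed opponents.* Fix $i$ and $p^{-i}$, and drop the superscript $i$. Let $\mathcal M$ be the closure of $\{M^i(G,p^{-i}):G\in\mathcal G\}$. It is compact and convex. The learner's guarantee holds throughout $\mathcal M$, because $q_M$ is continuous in $M$.

Let $J(\beta,\pi,o)=p(\pi)Q(\beta\mid\pi,o)$. The strictly positive pairs $(p,J)$ of this form make up a convex set $X$. Write $\Psi(p,J;\beta,M)$ for the left side of (2). The expectation in (2) equals

$$\sqrt{q(\beta)}\sum_{\pi,o}M(o\mid\pi)\,p(\pi)^{3/2}J(\beta,\pi,o)^{-1/2}.$$

Each term is a non-negative multiple of the perspective of $t\mapsto t^{-1/2}$. Thus $\Psi$ is convex on $X$. It is also affine in $M$.

Let $Y$ be the set of tuples $(\nu_\beta,\nu_\beta M_\beta)_{\beta\in\mathcal P}$ with $\nu\in\Delta(\mathcal P)$ and $M_\beta\in\mathcal M$. This set is compact and convex, and $\sum_\beta\nu_\beta\Psi(p,J;\beta,M_\beta)$ is linear on it. We show that for each point of $Y$, the infimum of this sum over $X$ is at most $3\epsilon$.

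Put $\bar M=\sum_\beta\nu_\beta M_\beta$, and take

$$p=(1-\epsilon)\,q_{\bar M}+\epsilon\,e_{\bar M},\qquad Q(\beta\mid\pi,o)=\frac{\nu_\beta M_\beta(o\mid\pi)}{\bar M(o\mid\pi)},$$

with $Q$ arbitrary where the denominator vanishes. These may have zero entries. However, mixing them with a vanishing amount of the uniform distribution gives points of $X$ whose values converge to the value computed below, since terms with $\nu_\beta M_\beta(o\mid\pi)=0$ do not contribute.

Let $g_\beta=\sum_\pi p(\pi)h^2(M_\beta(\cdot\mid\pi),\bar M(\cdot\mid\pi))$. By the Cauchy–Schwarz inequality, the $\nu$-average of the expectation in (2) is

$$\sum_\beta\sqrt{q(\beta)\nu_\beta}\,(1-g_\beta)\le\Big(\sum_\beta\nu_\beta(1-g_\beta)^2\Big)^{1/2}\le1-\frac12\sum_\beta\nu_\beta g_\beta .$$

The learner's guarantee in $M_\beta$, Lemma 8 and the inequality $p\ge\epsilon\,e_{\bar M}$ give

$$V_{M_\beta}(\beta)-V_{M_\beta}(p)\le2\epsilon+\mathrm{TV}(q_{M_\beta},q_{\bar M})\le2\epsilon+\sqrt{\frac{8Ng_\beta}{\epsilon}}\le3\epsilon+\frac\lambda2g_\beta .$$

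The last step is the inequality of arithmetic and geometric means, with $4N/(\lambda\epsilon)=\epsilon$. Combining the two displays gives the bound $3\epsilon$. By Theorem 4, some $(p,J)\in X$ satisfies

$$\sup_{\beta\in\mathcal P,\;G\in\mathcal G}\Psi\big(p,J;\beta,M^i(G,p^{-i})\big)<4\epsilon.\tag{3}$$

*Step 2: all players at once.* Let $S^i(p^{-i})$ be the set of player $i$'s strategies that satisfy (3) for some $J$. It is non-empty by Step 1. It is convex because it is the projection of a convex set.

For a fixed point of $X$, the left side of (3) is continuous in $p^{-i}$, because $M^i(G,p^{-i})$ is Lipschitz in $p^{-i}$ uniformly in $G$. Hence the set of $p^{-i}$ for which a given strategy lies in $S^i(p^{-i})$ is a union of open sets. Theorem 5, applied to $p\mapsto\prod_iS^i(p^{-i})$, gives a profile with $p^i\in S^i(p^{-i})$ for all $i$. ∎

### A.4. Proof of Theorem 10

Fix a player and drop its superscript. Given the past, its environment at iteration $t$ is $M_t=M^i(G,p_t^{-i})$. For $\beta$ in the support of $q_1$, let

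$$D_t(\beta)=V_{M_t}(\beta)-V_{M_t}(p_t)-4\epsilon,\qquad D(\beta)=\sum_{t=1}^TD_t(\beta).$$

By (2), the conditional expectation of $\sqrt{q_t(\beta)/q_{t+1}(\beta)}$ is at most $1-D_t(\beta)/\lambda\le e^{-D_t(\beta)/\lambda}$. Therefore

$$W(\beta)=e^{D(\beta)/\lambda}\sqrt{q_1(\beta)/q_{T+1}(\beta)}$$

has expectation at most 1. By Hölder's inequality,

$$\Phi:=\sum_\beta q_1(\beta)e^{2D(\beta)/(3\lambda)}=\sum_\beta\big(q_1(\beta)W(\beta)\big)^{2/3}q_{T+1}(\beta)^{1/3}\le\Big(\sum_\beta q_1(\beta)W(\beta)\Big)^{2/3}.$$

Thus $\mathbb E\Phi\le1$. With probability at least $1-\eta$, every player has $\Phi\le n/\eta$, which we now assume.

Let $\hat M=\frac1T\sum_tM_t$. There is a distribution $\nu\le e^Kq_1$ with $V_{\hat M}(\nu)\ge V^*_{\hat M}-\epsilon$. For $n=2$, take $\nu=q_{\hat M}$: the learner's guarantee applies by (1), and the domination is Lemma 7. For other $n$, take a point mass on a best response.

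By Jensen's inequality,

$$\exp\Big(\frac2{3\lambda}\sum_\beta\nu(\beta)D(\beta)\Big)\le e^K\Phi\le e^K\,\frac n\eta .$$

Taking logarithms and substituting $\lambda=4N/\epsilon^2$ gives

$$V^*_{\hat M}-\frac1T\sum_tV_{M_t}(p_t)\le5\epsilon+\frac{6N(K+\ln(n/\eta))}{\epsilon^2T}\le6\epsilon .$$

The left side is the player's largest gain from deviating from $\sigma$. ∎

### A.5. Proof of Lemma 11

Put $\delta=\epsilon^2/(48d^2)$ and $\zeta=\epsilon\delta/(16d)$. By condition 3, for every $x$,

$$\sum_{\omega:\,P_x(\omega)\le3\delta}P_x(\omega)\le d\sqrt{3\delta}=\epsilon/4.\tag{4}$$

The learner first collects records, and lets $\hat P_x(\omega)$ be the empirical mean of $k_{x,\omega}$. By conditions 1 and 4 and Hoeffding's inequality, $O((D+\ln(2/\epsilon))/\zeta^2)$ episodes ensure that $|\hat P_x(\omega)-P_x(\omega)|\le\zeta$ for all $x$ and $\omega$, except with probability $\epsilon/4$.

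Let $S=\{\omega:\max_x\hat P_x(\omega)\ge2\delta\}$. Condition 2 gives $\sum_\omega\max_x\hat P_x(\omega)\le d$, so $|S|\le d/(2\delta)$. Outcomes outside $S$ have $P_x(\omega)\le3\delta$ for every $x$.

For each $\omega\in S$ the learner repeatedly plays a maximising $x$, which reaches $\omega$ with probability at least $\delta$. After $O(\ln(2|S|/\epsilon)/(\delta\zeta^2))$ episodes per outcome, all empirical mean payoffs $\hat r(\omega)$ are accurate to $\zeta$, except with probability $\epsilon/4$.

Finally, the learner outputs a maximiser of $\hat V(x)=\sum_{\omega\in S}\hat P_x(\omega)\hat r(\omega)$. When all estimates are accurate, (4) and the bound $2\zeta|S|\le\epsilon/16$ give

$$V(x)-\epsilon/4-\epsilon/16\le\hat V(x)\le V(x)+\epsilon/16\qquad\text{for all }x,$$

where $V$ is the true value. The output is then $\epsilon/2$-optimal. The two failure events cost at most another $\epsilon/2$ in expectation. ∎

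### A.6. Proof of Lemma 12

Before the first round in which exactly two labels agree, all three pairs prescribe the same move. If there is such a round, it determines the outcome. The steering pair is therefore irrelevant.

Now fix two tables and let their owners steer. This determines the $H$ positions visited. At each of them, one dispute is possible if the two labels agree, and two are possible if they differ.

Without a dispute, the two tables determine the final interval and the common label at its left end. What remains is either the consensus, or a choice of a coordinate and of three bits that are not all equal. The total is at most $2H+6H$. ∎

### A.7. Proof of Theorem 13

An observation consists of the steering pair, $3H^2$ written bits and the winner. Hence $b=O(H^2)$.

**(a)** We apply Lemma 11 with $d=8H$. Let $y$ and $w$ be the opponents' independent random tables. Let $\xi$ be the sequence of positions, and of their labels, that results when these two steer. By Lemma 12 the outcome is a function of $x$ and $\xi$. Let $k_{x,\omega}(\xi)$ indicate that it equals $\omega$.

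The opponents steer with probability $1/3$, and then the terminal history shows $\xi$. This is condition 1. Condition 2 follows from Lemma 12.

For condition 3, let $A(x,y)$ be the set of outcomes that occur as the third table varies, and define $A'(x,w)$ likewise. The outcome of $(x,y,w)$ lies in both sets. By independence,

$$P_x(\omega)\le\Pr[\omega\in A(x,y)]\cdot\Pr[\omega\in A'(x,w)].$$

Each factor sums over $\omega$ to at most $8H$. The Cauchy–Schwarz inequality gives $\sum_\omega\sqrt{P_x(\omega)}\le8H$.

For condition 4, an outcome determines the positions visited up to the round that decides it. Thus $k_{x,\omega}$ depends on $x$ only through at most $H$ labels. There are $2^{O(H)}$ outcomes, so $D=O(H^2)$.

**(b)** Let $z_0=0^H$, and draw *true labels* $z_1,\dots,z_L$ independently and uniformly. Define the game $G_z$ as follows.

- In a dispute at $m$, if the shared label is $z_m$, each of the two agreeing players wins with probability $1/2$. Otherwise the odd player wins.
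- In a frontier outcome at $a$, if the common label is $z_a$, the winner is uniform among the players whose recorded bit equals bit $j$ of $z_{a+1}$. There are one or two such players. Otherwise the winner is uniform among all three.
- In a consensus, the winner is uniform among all three.

*An equilibrium reveals $z_L$.* Consider a player who uses the table $z$. In a dispute it is either in a pair with the true label, or the odd player against a false label. In a frontier outcome, the common label is true and the player's bit is correct. In all these cases it wins with probability at least $1/2$. In a consensus it wins with probability $1/3$, but this requires both opponents' tables to have the entry $z_L$ at position $L$.

For a distribution $\sigma$ over profiles, let $s$ be the probability that the table of a uniformly chosen player has the entry $z_L$ at $L$. The payoffs under $\sigma$ average to $1/3$. Hence the gains from deviating to $z$ average to at least

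$$\frac12-\frac s6-\frac13=\frac{1-s}6 .$$

Every $1/12$-CCE therefore has $s\ge1/2$.

*Few episodes do not reveal $z_L$.* We may assume $T<L$, since otherwise the claim is vacuous. Every dispute or frontier outcome names one position and one label. Consider an idealised experiment in which, in episode $t$, an outcome that names a position $m\ge t$ is scored as if its label were false.

By induction, the first $t$ episodes of this experiment depend on $z$ only through $z_0,\dots,z_t$. The outcome of episode $t$ is produced before that episode is scored, so it is independent of $z_t,\dots,z_L$. It names a position $m\ge t$ together with the label $z_m$ with probability at most $2^{-H}$.

The real and idealised experiments can thus be coupled to agree except with probability $T2^{-H}$. In the idealised one the output is independent of $z_L$, so $\mathbb Es=2^{-H}$. In the real one, therefore, $\mathbb Es\le(T+1)2^{-H}$.

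By Markov's inequality, $s\ge1/2$ has probability at most $2(T+1)2^{-H}$. This holds on average over $z$, and hence for some $z$. ∎

### A.8. Proof of Theorem 14

Let $I=\{0,H^{-5},2H^{-5},\dots,1\}$. Simultaneously, player 1 chooses $x\in I^H$ and player 2 chooses $(u,y)\in I^H\times I^H$. Chance then draws a coordinate $j$ and a shift $s\in I\cap[0,1/H)$, uniformly.

The *cell* of a point $v$ is $(\lfloor H(v_k+s)\rfloor)_{k\le H}$. Let $E$ be the event that $x$ and $u$ have the same cell. The outcome consists of $(j,s,x_j,u_j,y_j)$, whether $E$ occurs, and the common cell if it does. Consider the outcome class that allows all payoff vectors in $\{0,1\}^2$.

When one player's action is fixed, at most $d=2H^5(H^5+1)^3$ outcomes are possible. Lemma 11 applies with the opponent's action as the record, and both $D$ and $b$ are $O(H\log H)$.

Let $F$ be as in Theorem 6. For each shift and cell, fix a point $v\in[0,1]^H$ in that cell. Give the players the mean payoffs

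$$1-(x_j-y_j)^2\qquad\text{and}\qquad1-\tfrac12\Big[(u_j-x_j)^2+H^{-8}\,\mathbf 1_E\,\big(y_j-F_j(v)\big)^2\Big].$$

An episode can be simulated with at most one evaluation of $F$.

Consider an $H^{-10}$-Nash equilibrium. Write $\bar y=\mathbb Ey$ and $|v|^2=\frac1H\sum_kv_k^2$. Rounding a point to $I^H$ moves it by at most $H^{-5}$ in this norm. Constants below depend only on $\Lambda$. We use three deviations.

First, by independence, $\mathbb E|x-y|^2=\mathbb E|x-\bar y|^2+\mathbb E|y-\bar y|^2$. Player 1 could play the rounding of $\bar y$, so $\mathbb E|x-\bar y|^2\le2H^{-10}$. On $E$ we have $\|v-\bar y\|_\infty\le1/H+\sqrt H\,|x-\bar y|$. Therefore

$$\mathbb E\big[\mathbf 1_E\,|F(v)-F(\bar y)|^2\big]=O(H^{-2}).\tag{5}$$

Secondly, player 2 could replace $u$ by the rounding of $\bar y$, so $\mathbb E|u-x|^2=O(H^{-8})$. The random shift separates $x_k$ from $u_k$ with probability at most $H|x_k-u_k|$. Hence $E$ fails with probability at most $H^2\,\mathbb E|u-x|=O(H^{-2})$.

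Thirdly, player 2 could keep $u$ and replace $y$ by the rounding of $F(\bar y)$. Together with (5), this gives

$$\mathbb E\big[\mathbf 1_E\,|y-F(v)|^2\big]\le O(H^{-2})+2H^8H^{-10}=O(H^{-2}).$$

The three bounds yield $\mathbb E|y-F(\bar y)|^2=O(H^{-2})$. By Jensen's inequality,

$$\|\bar y-F(\bar y)\|_\infty^2\le H\,|\bar y-F(\bar y)|^2=O(1/H).$$

For large $H$, the point $\bar y$ solves the problem of Theorem 6. ∎

### A.9. Proof of Proposition 15

There is one game for each sequence $z$ as in A.7. Simultaneously, each player names a position $m$ and a label. Its *rank* is $m$ if the label is $z_m$, and $-1$ otherwise. The higher rank wins, and ties are broken by a fair coin. Each player observes its payoff, its opponent's rank $m'$ and the label $z_{\min(m'+1,L)}$. The action $(L,z_L)$ is a best response to every strategy.

A learner plays $N$ episodes and notes the highest opposing rank $m'$. It outputs position $\min(m'+1,L)$ with its true label. This does as well as $(L,z_L)$ unless a fresh opposing rank exceeds all $N$ earlier ones, which has probability at most $1/(N+1)$.

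Under a distribution $\sigma$, let $s$ be the probability that a uniformly chosen player names $(L,z_L)$. The gains from deviating to this action average to $(1-s)/2$, so a $1/4$-CCE has $s\ge1/2$.

Apply the coupling of A.7, treating labels at positions $m\ge t$ as false in episode $t$. Each episode now tests two labels, so $\mathbb Es\le(2T+1)2^{-H}$. Markov's inequality gives $T=\Omega(2^H)$. ∎
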